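# One Nat per Parameter: The Least Cost of Training on Volatile Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worker that trains a model on a preemptible instance must divide its time between computing gradients and saving them. The Young–Daly formula gives the resulting overhead when the worker writes exact checkpoints. A training algorithm can also compress its state, save it partially, choose when to save by inspecting its gradients, or recompute lost work. We determine the least overhead that any algorithm can achieve in large-scale, smooth, strongly convex stochastic optimization. For single-pass algorithms we obtain it in closed form at every preemption rate. When preemptions are rare, it equals the Young–Daly overhead of a checkpoint holding exactly one nat (1.44 bits) per parameter, and redundant computation cannot improve this constant. Each bit per parameter that can be uploaded after a preemption warning halves the overhead. When the gradient noise is uneven, an explicit effective dimension replaces the number of parameters. As a consequence, a spot bid slightly below the maximum price always costs more than bidding the maximum.

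## I. Introduction

Cloud providers sell spare capacity at a discount, on the condition that they may reclaim it. Zhang, Wang, Joshi, and Joe-Wong [1] asked what it costs to train a model to a given error on such *volatile* instances. They studied synchronous stochastic gradient descent (SGD), which uploads every gradient in full. This protects all finished work, but it pays for an upload in every iteration. The usual alternative is periodic checkpointing. If preemptions arrive at a small rate $\lambda$ and a checkpoint takes time $C$, the best period wastes a fraction of about $\sqrt{2\lambda C}$ of the rented time [2], [3].

Neither analysis gives the least possible cost, since each fixes the algorithm. Training tolerates noise, so a checkpoint can be made arbitrarily small at some price in accuracy. It is therefore unclear what $C$ should be, or whether a square-root law holds at all. In this paper, we *determine the overhead of preemption when the algorithm is also optimized*. Our contributions are as follows.

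1) *Relating the error to unsaved work (Section III).* We lower-bound the error of an arbitrary algorithm by the information that its instances hold when they are preempted. We also give an SGD variant that preserves this information at the optimal rate.

2) *Deriving the optimal overhead (Section IV-A).* We find the exact overhead of single-pass training. For a model with $d$ parameters, an upload rate of $B$ nats, and a warning long enough to upload $W$ nats, its leading term is
$$\sqrt{2\lambda d/B}\;e^{-W/d}.$$
The same leading term is optimal among algorithms that replay, replicate, or code across samples.

3) *Finding the checkpoint size of a given problem (Section IV-B).* For single-pass training with curvature $H$, noise covariance $\Sigma$, and no warning, the $d$ nats above are replaced by $(\operatorname{tr}\sqrt{H^{-1}\Sigma})^2/\operatorname{tr}(H^{-1}\Sigma)$ nats.

4) *Consequences for bidding (Sections V and VI).* We obtain the least training cost at a given spot bid, and show that the maximum bid is always a strict local optimum.

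## II. Related Work

Our results draw on work on spot markets, fault tolerance, and communication limits.

**Bidding for spot instances** is studied in [4] for jobs of fixed length and in [1] for SGD. Sharma et al. [5] argue for simply bidding high, and Bhuyan et al. [6] give competitive policies under deadlines. These works optimize how a given computation is provisioned.

**Checkpointing** intervals were optimized by Young [2] and Daly [3], and by Aupy et al. [7] when faults can be predicted. For training, Qiao et al. [8] upper-bound the extra iterations caused by partial recovery. Other works compress the saved state [9]–[11] or add redundant computation [12], [13]. Each analyzes a particular scheme. We are not aware of an earlier square-root lower bound that covers all schemes.

**Communication lower bounds** are known for distributed estimation [14]–[16] and stochastic optimization [17]. The closest is that of Barnes and Özgür [16], whose constant is sharp at low rates. Applied to the whole life of an instance, it stops constraining the algorithm once $d/2$ nats have been uploaded. This accounts for an overhead of order $\lambda d/B$, whereas the true order is $\sqrt{\lambda d/B}$. The difference arises because an instance does not know when it will be preempted.

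Several of our tools are established. We use Fisher information as in [15], [16]. Entropy powers are used in a similar way for the Gaussian CEO problem and for rate-limited tracking [18]–[20]. Our scheme combines error feedback [21], [22] with random spherical codes [23]. The new steps are the solution of the choice between computing and saving, and lower bounds that allow gradient-dependent schedules and reused samples.

## III. Error Analysis of Training with Volatile Workers

We describe the model in Section III-A. Section III-B bounds the error of every algorithm from below, and Section III-C analyzes our scheme. Proofs are in the Appendix.

### A. System Model

We rent $n$ machines for $T$ time slots to minimize $G:\mathbb R^d\to\mathbb R$. Each machine hosts one instance at a time. A reliable parameter server stores what it receives and relays it to all instances for free, but computes no gradients. In each slot the instances, in a fixed order, each take one of three actions:

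- *Compute:* draw a fresh sample $\xi$ and evaluate a stochastic gradient $g(\mathbf w,\xi)$ at any point $\mathbf w$.
- *Repeat:* do the same with a sample drawn earlier by any instance.
- *Upload:* send $B$ nats, that is, one of at most $e^B$ symbols.

At the end of the slot, each instance is preempted with probability $\lambda$. It may then send a last message of $W\ge0$ nats, after which a blank instance replaces it. Preemptions are independent across slots and independent of the samples and the algorithm's coins. They may be arbitrarily correlated across machines.

Actions and messages may depend on everything that the instance knows. The server sees every action, including which sample is repeated. Other computation and shared randomness are free. After slot $T$ the server outputs $\hat{\mathbf w}$. An algorithm is *single-pass* if it never repeats a sample.

**Assumption 1** (Objective). $G$ is $c$-strongly convex and $L$-smooth, and its minimizer satisfies $\|\mathbf w^*\|\le R$.

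**Assumption 2** (Gradient noise). $\mathbb E\,g(\mathbf w,\xi)=\nabla G(\mathbf w)$. The coordinates form $K$ blocks of dimensions $d_k$. The noise in block $k$ has total variance at most $m_kM$, where $m_k>0$ and $\sum_km_k=1$.

The case $K=1$ is the usual bounded-variance assumption. Let $\mathcal E$ be the minimax value of $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2$. With $N$ gradients on a reliable machine, the minimax error is $(1+o(1))M/(c^2N)$. We therefore define the fraction of rented time that is lost as
$$\mathrm{waste}=1-\frac{M}{c^2\,nT\,\mathcal E}. \tag{1}$$
Our results involve two dimensionless parameters,
$$\rho=\frac{\lambda d}{2B},\qquad \omega=e^{-2W/d}. \tag{2}$$
Thus $\rho$ is the time needed to upload half a nat per parameter, measured in mean lifetimes.

**Large-Scale Limit.** We fix $n,c,L,R,M,\rho,\omega$, the shares $m_k$, and the ratios $d_k/d$, and let
$$\lambda\to0,\qquad \lambda T/\ln T\to\infty,\qquad B/\ln T\to\infty. \tag{3}$$
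In words, an instance lives for many slots, the job lasts many lifetimes, and an upload is much longer than a machine word. All $o(\cdot)$ terms refer to this limit.

### B. A Lower Bound for Every Algorithm

Consider $G(\mathbf w)=\frac c2\|\mathbf w-\boldsymbol\theta\|^2$. A sample is a standard Gaussian vector $\mathbf Z$, and block $k$ of its gradient is
$$c(\mathbf w_k-\boldsymbol\theta_k)-\sqrt{m_kM/d_k}\,\mathbf Z_k .$$
Evaluating a sample at any point amounts to observing $\mathbf w-g/c$, a noisy copy of $\boldsymbol\theta$. We help the algorithm by publishing this observation whenever the sample is repeated.

The *history* consists of all coins, together with the preemptions, actions, messages, and published observations so far. Let $\mathcal H$ be the final history. Let $\mathbf S_{i,k}$ be the sum of $\mathbf Z_k$ over the fresh samples of instance $i$. For fixed $\boldsymbol\theta$, the *residual* of instance $i$ is
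$$\mathrm{res}_i=\sum_k\frac{m_k}{d_k}\operatorname{tr}\operatorname{Cov}(\mathbf S_{i,k}\mid\mathcal H).$$
It measures, in gradients, the work that the instance failed to save.

**Lemma 1** (Error in Terms of Residuals). *Suppose that for every $\boldsymbol\theta$,*
$$\mathbb E\Big[\#\text{uploads}+\#\text{repeats}+\sum_i\mathrm{res}_i\Big]\ge\Lambda. \tag{4}$$
*Then the worst-case error is at least $M/\big(c^2(nT-\Lambda)+\pi^2M/R^2\big)$. In particular, if (4) holds for all algorithms, then $\mathrm{waste}\ge\Lambda/(nT)-o(1)$.*

The next lemma limits how quickly uploads can reduce the residual.

**Lemma 2** (Dynamics of Unsaved Work). *In a single-pass algorithm, each instance has numbers $P_1,\dots,P_K\ge0$ that are initially zero, are determined by $\boldsymbol\theta$ and the current history, and satisfy the following.*

*(a) Given the history, the current sum $\mathbf S_{i,k}$ has total variance at least $d_kP_k$.*

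*(b) Drawing a sample increases every $P_k$ by at least one.*

*(c) Suppose the instance publishes a message or an action with at most $e^a$ possible values. Then there are $r_k\ge0$, determined by the preceding history, such that $\sum_kr_k\le a$ and the new values $P_k'$ satisfy*
$$\mathbb E[f(P_k')\mid\text{history}]\ge f\big(P_ke^{-2r_k/d_k}\big)$$
*whenever $t\mapsto f(e^t)$ is convex.*

*No other event changes the $P_k$.*

### C. SGD with Incremental Uploads

Our scheme divides time into iterations of $\ell$ slots, where $1/\lambda\ll\ell\ll T/\ln T$. During an iteration, all gradients are evaluated at the server's current point. Each instance adds its gradients to a buffer. Whenever it uploads an approximation of the buffer, it subtracts that approximation. Buffers are discarded at preemptions, after the last message, and at the end of the iteration.

**Packets.** Let $a_0=\ln(6dT^4)$, which is $o(B)$ by (2) and (3). A packet of $a>a_0$ nats describes block $k$ of the buffer, say $\mathbf v$, as follows.

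The instance and the server share $\lceil d_ke^{a-a_0}\rceil$ fresh, uniformly random lines through the origin. The instance projects $\mathbf v$ onto the nearest line, and sends the index of the line and the coefficient. The coefficient is rounded without bias to a multiple of $1/T$ and clipped to $[-T^3,T^3]$. This uses at most $e^a$ symbols.

**Lemma 3** (Effect of a Packet). *Let $d_k\ge2$ and $\beta=e^{-2(a-a_0)/d_k}$. Replace the packet by zero with a suitable probability that does not depend on $\mathbf v$. Then, without clipping, the decoded vector $\hat{\mathbf v}$ satisfies*
$$\mathbb E\hat{\mathbf v}=(1-\beta)\mathbf v,\qquad \mathbb E\|\hat{\mathbf v}\|^2\le(1-\beta)\|\mathbf v\|^2+T^{-2}.$$

We use packets in this form, and send nothing if $a\le a_0$. The *backlog* $D_k$ of a buffer starts at zero, grows by one with each gradient, and is multiplied by $\beta$ with each packet for block $k$.

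**Updates.** Each machine follows a schedule that depends only on coins and on its own preemptions during the current iteration. Define $\eta_k$ by
$$(1-\eta_k)\,n\ell=\mathbb E[\#\text{uploads}+\text{discarded backlog of block }k], \tag{5}$$
where both terms are counted over one iteration. The server sums the packets for block $k$ and divides by $\eta_kn\ell$. It uses the result for an SGD step, projected onto the ball of radius $R$.

**Lemma 4** (SGD Error Bound). *If the $\eta_k$ are bounded away from zero, then with suitable step sizes,*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le(1+o(1))\,\frac{M}{c^2nT}\sum_k\frac{m_k}{\eta_k},$$
*uniformly over problems that satisfy Assumptions 1 and 2.*

*Remark 1* (Running Time). For fixed $\delta\in(0,1)$, we may split each message into packets of $a_0/\delta$ nats. The scheme then runs in time polynomial in $d$ and $T$, and it loses a fraction $\delta+o(1)$ of $B$ and $W$.

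## IV. Optimal Checkpointing

We now optimize the choice between computing and uploading. Section IV-A assumes only a bound on the total noise, and Section IV-B treats several noise levels.

### A. A Single Noise Level

Let $K=1$, and define
$$\psi(\rho,\omega)=\min_{x>0}\Big\{\frac{\rho\,e^{-x}}{x+\rho}+\omega\,(1-e^{-x})\Big\}. \tag{6}$$
The minimizer is given by $x+\rho=\big(\rho+\sqrt{\rho^2+4\omega\rho}\big)/(2\omega)$.

**Theorem 1** (Optimal Waste). *For every $\rho>0$ and $\omega\in(0,1]$, the waste of single-pass algorithms converges to $\psi(\rho,\omega)$. It is attained by the scheme of Section III-C with the following schedule: compute while the backlog is at most $x/\lambda$, and upload otherwise.*

An optimal worker thus never writes a full checkpoint. It first computes without saving, and then holds its backlog steady with small uploads. The first term of (6) is the time spent uploading, and the second is the work lost at preemptions.

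*Remark 2* (No Warning). For $W=0$, the useful fraction of the rented time is
$$1-\psi=(1-x)e^{-x},\qquad\text{where }\ \frac{x^2}{1-x}=\rho .$$
For large $\rho$ this behaves as $1/(e\rho)$. With exact checkpoints it is exponentially small in $\rho$, since few instances live long enough to finish one.

Repeating samples could conceivably help, because a recomputed gradient is side information for decoding earlier messages. The next theorem shows that any gain is of second order.

**Theorem 2** (Optimal Waste with Redundancy). *Among all algorithms, every limit point of the waste lies in $[\psi/(1+\psi),\,\psi]$. In particular, for fixed $\omega$ and $\rho\to0$, the optimal waste is*
$$2\sqrt{\rho\omega}+O(\rho)=\sqrt{2\lambda d/B}\;e^{-W/d}+O(\rho). \tag{7}$$

For $W=0$, (7) is the Young–Daly formula with $C=d/B$, the time to upload one nat per parameter. A warning of $j$ bits per parameter multiplies the leading term by $2^{-j}$.

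The lower bounds have two steps. The schedule of an instance carries little information, so a transport inequality lets us treat it as fixed in advance. This reduces every algorithm to a control problem for the scalar backlog, which we solve with an explicit potential.

### B. Heterogeneous Noise Levels

With several blocks, the worker must also decide what to save. Define
$$d_{\rm eff}=\Big(\min_{W_k\ge0,\ \sum_kW_k\le W}\ \sum_k\sqrt{m_kd_k}\;e^{-W_k/d_k}\Big)^2,\qquad \psi_0=\sqrt{2\lambda d_{\rm eff}/B}. \tag{8}$$
For fixed $m_k$, $d_k/d$, and $\omega$, the quantity $\psi_0$ is a positive constant times $\sqrt\rho$.

**Theorem 3** (Checkpoint Size of a Problem). *As $\rho\to0$, every limit point of the waste of single-pass algorithms lies between $\psi_0-O(\rho\ln(1/\rho))$ and $\psi_0+O(\rho)$.*

*Remark 3* (Curvature and Covariance). Suppose that the Hessian is at least $H$ and the noise covariance is at most $\Sigma$, and measure the error in the $H$-norm. A linear change of variables gives $c=1$, with one block for each distinct eigenvalue of $H^{-1}\Sigma$. For $W=0$, (8) becomes $d_{\rm eff}=(\operatorname{tr}\sqrt{H^{-1}\Sigma})^2/\operatorname{tr}(H^{-1}\Sigma)$.

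## V. Optimizing Spot Instance Bids

As in [1], let all machines bid $b$, run while the spot price $p$ is at most $b$, and pay $p$ per slot. The price is positive, with a continuous distribution function $F$ and maximum $\bar p$. It is redrawn with probability $\nu$ in each slot.

Let $K=1$, $q=1-F(b)$, and $\rho_0=\nu d/(2B)$. The billed slots then follow our model with $\lambda=\nu q$ and $\rho=q\rho_0$. By Theorem 1, the least expected cost of reaching error $\epsilon$ in a single pass is
$$(1+o(1))\,\frac{M}{c^2\epsilon}\cdot\frac{\mathbb E[p\mid p\le b]}{1-\psi(q\rho_0,\omega)}. \tag{9}$$

In [1, Lemma 2] the cost is non-decreasing in the bid, because the upload frequency is fixed. This changes once the algorithm can adapt to the preemption rate.

**Corollary 1** (Bids Near the Maximum). *For every $F$, $\rho_0>0$, and $\omega$, there is $q_0>0$ with the following property. In the large-scale limit, every algorithm that uses a bid with $0<q<q_0$ pays strictly more for a given error than the best algorithm that bids $\bar p$.*

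The reason is that lowering the bid saves $O(q)$ in price, but wastes a fraction of order $\sqrt q$ of the time. This gives partial support to the advice of [5]. Much lower bids may still be cheaper, and (9) determines when.

## VI. Numerical Evaluation

The table evaluates (6) against periodic exact checkpoints with 16 bits per parameter and the best period. The waste of the latter is $1-\max_x x/(e^{x+\lambda C}-1)$ [3], where $\lambda C=32\rho\ln2$. For scale, $10^9$ parameters, a 1 Gbit/s uplink, and a mean lifetime of one hour give $\rho\approx2\times10^{-4}$.

| $\rho$ | 16-bit checkpoints | Optimal, no warning | Optimal, warning of 1 bit per parameter |
|---|---|---|---|
| $10^{-4}$ | 6.5% | 2.0% | 1.0% |
| $10^{-3}$ | 19.6% | 6.1% | 3.0% |
| $10^{-2}$ | 52.7% | 17.7% | 8.4% |
| $10^{-1}$ | 95.8% | 44.3% | 18.7% |

For bidding, take prices uniform on $[0.2,1]$ as in [1], with $\rho_0=0.01$ and $W=0$. By (9), every bid with $0<q\le0.08$ costs more than the maximum bid.

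## VII. Discussion and Conclusion

We have shown that the square-root overhead of checkpointing is unavoidable for stochastic training, and we have found its constant. The limit is set by the noise in the gradients and does not depend on the precision in which the model is stored.

Our constants are asymptotic and concern the squared distance to the minimizer. The lower bounds use quadratics, so they also apply to the training error $G(\hat{\mathbf w})-G(\mathbf w^*)$. The upper bounds transfer to the training error within a factor $L/c$. We have assumed memoryless preemptions, uploads that block computation, and free restarts and downloads. It remains open whether repeating samples helps at second order in Theorem 2, or at first order in Theorem 3.

## Appendix

We use three published results.

- *Van Trees inequality* [24]. Under a smooth product prior that vanishes on the boundary of a box, the Bayes mean squared error of each coordinate is at least $1/(\bar I+I_0)$. Here $\bar I$ is the prior average of the Fisher information for that coordinate, and $I_0$ is the Fisher information of its prior.
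- *Entropy power inequality* [25]. For independent $X,Y\in\mathbb R^d$ with differential entropies $h(X),h(Y)$, we have $e^{2h(X+Y)/d}\ge e^{2h(X)/d}+e^{2h(Y)/d}$.
- *Talagrand's inequality for triangular maps* [26], [27]. Let $\gamma$ be a standard Gaussian law and $\mu\ll\gamma$. There is a map $\mathcal T$ that sends $\gamma$ to $\mu$, whose $j$th output depends only on its first $j$ inputs, such that $\int\|\mathcal T(z)-z\|^2d\gamma\le2\,\mathrm{KL}(\mu\|\gamma)$.

***Proof of Lemma 1.*** Draw a Gaussian vector in advance for each machine and slot. Fix the coins, the preemptions, and the published observations. A given history then occurs exactly when a list of conditions holds, each of which involves the unpublished samples of only one instance. Hence, given the history, different instances' samples are independent, and unused vectors remain standard Gaussian.

Each observation has variance $s_k^2=m_kM/(c^2d_k)$ per coordinate of block $k$. The likelihood ratio of $\mathcal H$ is a conditional expectation of Gaussian likelihood ratios, so it is smooth in $\boldsymbol\theta$. Its score for block $k$ is $\mathbb E[\mathbf S_k\mid\mathcal H]/s_k$, where $\mathbf S_k=\sum_i\mathbf S_{i,k}$.

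The decision to use a vector is made before it is seen, so $\mathbb E\|\mathbf S_k\|^2=d_k\,\mathbb E[\#\text{fresh samples}]$. By conditional independence, the Fisher information of block $k$ has trace $d_kN_k/s_k^2$, where
$$N_k=\mathbb E[\#\text{fresh samples}]-\frac1{d_k}\,\mathbb E\sum_i\operatorname{tr}\operatorname{Cov}(\mathbf S_{i,k}\mid\mathcal H).$$
By (4), $\sum_km_kN_k\le nT-\Lambda$.

Give each coordinate of block $k$ the squared-cosine prior on an interval of half-width $R\sqrt{m_k/d_k}$ about zero. Then $\|\boldsymbol\theta\|\le R$ and $I_0=\pi^2d_k/(m_kR^2)$. Let $\bar N_k$ be the prior average of $N_k$. The van Trees inequality and the convexity of $1/t$ bound the Bayes error below by
$$\sum_k\frac{m_kM}{c^2\bar N_k+\pi^2M/R^2}\ \ge\ \frac{M}{c^2(nT-\Lambda)+\pi^2M/R^2}.\qquad\blacksquare$$

***Proof of Lemma 2.*** Set $P_k=0$ until the instance draws a sample. Afterwards, work under the law of its samples given the realized history. Let $\mathbf Z_{<k}$ collect blocks $1,\dots,k-1$ of all these samples, and put
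$$P_k=\frac1{2\pi e}\exp\Big(\frac2{d_k}\,h(\mathbf S_{i,k}\mid\mathbf Z_{<k})\Big).$$
This law is a Gaussian conditioned on an event of positive probability, so the entropy is finite. By the product form in the proof of Lemma 1, preemptions and other instances' symbols do not change the law.

Part (a) holds because conditioning reduces entropy, and the isotropic Gaussian maximizes entropy for a given total variance.

For (b), the first sample gives $P_k=1$. Each later sample is independent of the earlier ones and has independent blocks. Apply the entropy power inequality for each value of $\mathbf Z_{<k}$, and average using the convexity of $t\mapsto\ln(e^t+1)$.

For (c), the case $P_k=0$ is trivial. Otherwise, let $A$ be the published symbol and set $r_k=I(\mathbf S_{i,k};A\mid\mathbf Z_{<k})$. Then $\mathbb E\ln P_k'=\ln P_k-2r_k/d_k$, and Jensen's inequality gives the stated bound. Since $\mathbf S_{i,k}$ is a function of block $k$ of the samples, the chain rule bounds $\sum_kr_k$ by the entropy of $A$, which is at most $a$. $\blacksquare$

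***Proof of Lemma 3.*** Write $d$ for $d_k$. Let $N$ be the number of lines, and let $\alpha$ be the angle from $\mathbf v$ to the nearest one.

A spherical cap has at least the area of its flat base, and the volume of the unit ball in $\mathbb R^d$ is at most twice that in $\mathbb R^{d-1}$. Hence one random line makes an angle with sine at most $s$ with probability at least $s^{d-1}/d\ge s^d/d$. It follows that $\mathbb P(\sin^d\alpha>t)\le e^{-Nt/d}$, so $\mathbb E\sin^d\alpha\le d/N$. By Jensen's inequality,
$$\beta_0:=\mathbb E\sin^2\alpha\le(d/N)^{2/d}\le\beta .$$

By symmetry about $\mathbf v$, the projection has mean $(1-\beta_0)\mathbf v$. Its mean squared norm is $(1-\beta_0)\|\mathbf v\|^2$. Keep it with probability $(1-\beta)/(1-\beta_0)$. Unbiased rounding adds at most $T^{-2}$ to the second moment. $\blacksquare$

***Proof of Lemma 4.*** We first ignore clipping.

*One buffer.* Fix the iteration's point, the realized schedule, an instance, and a block $k$. Let $\nabla_k$ be block $k$ of the true gradient, and let $M'=m_kM+2\ell\|\nabla_k\|^2$. We claim that after $j$ packets the buffer $\mathbf v$ and its backlog $D$ satisfy
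$$\mathbb E\mathbf v=D\nabla_k,\qquad \mathbb E\|\mathbf v\|^2\le DM'+jT^{-2}. \tag{10}$$
Indeed, a new gradient raises the second moment by at most $m_kM+(2D+1)\|\nabla_k\|^2\le M'$. By Lemma 3, a packet multiplies both moments by $\beta$ and adds at most $T^{-2}$ to the second.

Let packet $j$ have factor $\beta_j$, and let $\mathbf v_j$ and $D_j$ be the buffer and backlog just before it. Put $\boldsymbol\zeta_j=\hat{\mathbf v}_j-(1-\beta_j)\mathbf v_j$. This vector has conditional mean zero, and
$$\mathbb E\|\boldsymbol\zeta_j\|^2\le\beta_j(1-\beta_j)\,\mathbb E\|\mathbf v_j\|^2+T^{-2}.$$
Let $\pi_s$ be the product of the factors of all packets after gradient $g_s$. Let $\Pi_j$ be the product of the factors of all packets after packet $j$. Unrolling the buffer gives
$$\sum_j\hat{\mathbf v}_j=\sum_s(1-\pi_s)g_s+\sum_j\Pi_j\boldsymbol\zeta_j .$$
The mean of this sum is $Y\nabla_k$, where $Y=\sum_s(1-\pi_s)$. Since $\beta_j\Pi_jD_j=\sum_{s\text{ before }j}\pi_s$, telescoping gives
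$$\sum_j\Pi_j^2\beta_j(1-\beta_j)D_j=\sum_s\pi_s\sum_{j\text{ after }s}(1-\beta_j)\Pi_j=\sum_s\pi_s(1-\pi_s).$$
The centered gradients and the $\boldsymbol\zeta_j$ are martingale differences. Using also $\sum_j(1-\beta_j)\Pi_j\le1$ for the rounding terms, the variance of the sum of packets is at most
$$M'\sum_s\big[(1-\pi_s)^2+\pi_s(1-\pi_s)\big]+\frac{2\,\#\text{packets}}{T^2}=M'Y+\frac{2\,\#\text{packets}}{T^2}.$$

*One iteration.* Given the schedule, the instances contribute independently. The sum of their values $Y$ is the number of gradients minus the discarded backlog. It lies in $[0,n\ell]$ and has mean $\eta_kn\ell$ by (5). The server's estimate is therefore unbiased. By the law of total variance, its variance is at most $\sigma^2+A\|\nabla G\|^2$, where
$$\sigma^2=(1+o(1))\frac M{n\ell}\sum_k\frac{m_k}{\eta_k},\qquad A=O(1).$$

*All iterations.* Let $j_0=\lceil(1+A)L^2/c^2\rceil$. A projected step of size $1/(cj)$ changes the mean squared error $E$ to at most
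$$\big(1-2/j+j_0/j^2\big)E+\sigma^2/(cj)^2 .$$
Start at the origin and take $\lceil j_0\ln T\rceil$ steps with $j=j_0$. The error is then $E_{j_0}\le R^2/T+\sigma^2/c^2=O(\sigma^2)$.

Use $j=j_0+1,\dots,j_0+J$ for the remaining $J=(1-o(1))T/\ell$ iterations. The errors satisfy
$$j^2E_j\le\Big(1+\frac{j_0}{(j-1)^2}\Big)(j-1)^2E_{j-1}+\frac{\sigma^2}{c^2}.$$
The product of the first factors after step $j$ is at most $e^{2j_0/j}$. Hence the final error is at most $\sigma^2(J+O(\ln J))/(cJ)^2$, which is the stated bound.

*Clipping.* There are $O(T)$ packets, and (10) gives $\mathbb E\|\mathbf v\|^2=O(T^2)$ for each. By Markov's inequality, clipping ever occurs with probability $O(T^{-3})$. The squared error never exceeds $4R^2$, so this event contributes $o(1/T)$. $\blacksquare$

***Proof of Theorems 1 and 2.*** Let $x$ be the minimizer in (6).

*Step 1: Upper bound.* Under the stated schedule, each upload has factor $\beta=e^{-2(B-a_0)/d}\to1$. It removes at least $\kappa=(1-\beta)x/\lambda$ from the backlog, and $\kappa\to x/\rho$. After the first upload, the backlog stays at least $\beta x/\lambda$.

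An instance that lives for $\tau$ slots therefore uploads at most $(\tau-\beta x/\lambda)_+/(1+\kappa)$ times. At its preemption it discards at most $(\omega+o(1))\min\{\tau,\,x/\lambda+1\}$. The variable $\lambda\tau$ converges to a unit exponential and has bounded second moment. So the expected sum of these two bounds is
$$\frac1\lambda\Big(\frac{e^{-x}}{1+x/\rho}+\omega(1-e^{-x})+o(1)\Big)=\frac{\psi+o(1)}\lambda .$$
In one iteration, a machine hosts at most $1+\lambda\ell$ instances in expectation. It discards a further $O(1/\lambda)=o(\ell)$ at the end. Thus $\eta_1\ge1-\psi-o(1)$. Since $\psi<1$, Lemma 4 gives $\mathrm{waste}\le\psi+o(1)$.

*Step 2: Reduction to a scalar backlog.* Consider any algorithm on the problem of Section III-B. Give each instance a *nominal backlog* $D$, initially zero. It grows by one with each fresh sample, is multiplied by $e^{-2B/d}$ with each upload, and is unchanged by repeats. We claim that
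$$\mathbb E\Big[\#\text{repeats}+\sum_i\mathrm{res}_i\Big]\ge\mathbb E\sum_{i\text{ preempted}}\omega D_i-o(T), \tag{11}$$
where $D_i$ is the nominal backlog of instance $i$ at its preemption.

Fix $\boldsymbol\theta$, the coins, all preemption times, and a preempted instance with lifetime $\tau$. Fix also the Gaussian vectors of all other instances. Let $\mathcal A$ list this instance's actions and mark which of its fresh samples are ever repeated. Call the unmarked ones *private*. The list $\mathcal A$ takes at most $(nT+3)^\tau$ values.

Condition on $\mathcal A=\mathsf a$ and on the values $z$ of the marked samples. The private samples then have a law $\mu$, which is a standard Gaussian conditioned on an event of probability $\mathbb P(\mathsf a\mid z)$. Thus $\mathrm{KL}(\mu\|\gamma)=-\ln\mathbb P(\mathsf a\mid z)$. By Jensen's inequality, its average over $z$ given $\mathsf a$ is at most $-\ln\mathbb P(\mathsf a)$. Its overall average is therefore at most $\tau\ln(nT+3)$.

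Order the private samples by time, and represent them as $\mathcal T(\mathbf Z')$ with $\mathbf Z'$ standard Gaussian and $\mathcal T$ triangular. Let $\mathbf S$ be the sum of the private samples, and let $\mathbf S'$ be the corresponding sum for $\mathbf Z'$. Talagrand's inequality and Cauchy–Schwarz give
$$\mathbb E\|\mathbf S-\mathbf S'\|^2\le2\tau^2\ln(nT+3). \tag{12}$$

Under our conditioning the schedule is fixed. Because $\mathcal T$ is triangular, each message depends only on the vectors of $\mathbf Z'$ that precede it. Lemma 2 thus applies to $\mathbf Z'$, with $f(P)=P$ and with actions that carry no information. It shows that every function $\hat{\mathbf S}$ of the instance's messages satisfies
$$\mathbb E\big[\|\mathbf S'-\hat{\mathbf S}\|^2\mid\mathsf a,z\big]\ge d\,D^{\rm pr},\qquad D^{\rm pr}=\sum_{\text{private }s}e^{-2a_s/d},$$
where $a_s$ is the number of nats sent after sample $s$, including the last $W$.

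The history $\mathcal H$ is determined by these messages and the quantities we have fixed. We may therefore take $\hat{\mathbf S}=\mathbb E[\mathbf S\mid\mathcal H]$. Now average over $\mathsf a$ and $z$. The triangle inequality in $L^2$, (12), and $D^{\rm pr}\le\tau$ give
$$\frac1d\,\mathbb E\|\mathbf S-\hat{\mathbf S}\|^2\ge\mathbb E D^{\rm pr}-\sqrt{8\tau^3\ln(nT+3)/d}.$$

The marked samples are part of $\mathcal H$, so the left side averages to the instance's expected residual. The expected sum of $\tau^{3/2}$ over all instances is $O(T/\sqrt\lambda)$. The error terms therefore total $O\big(T\sqrt{\ln T/(\lambda d)}\big)$, which is $o(T)$ because $\lambda d=2\rho B$. Finally, $\omega D_i-D^{\rm pr}$ is at most the number of marked samples, and each marked sample uses at least one repeat. This proves (11).

*Step 3: A potential.* Let $\phi(y)=\omega-\rho/(y+\rho)$. By (6), $x$ maximizes $e^{-y}\phi(y)$, so $\phi(x)=\phi'(x)>0$. Define
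$$V(y)=\begin{cases}\phi(x)\,e^{y-x},&0\le y\le x,\\[2pt] \dfrac{\omega y}{1+\rho}-1+\omega+C_0\,y^{-\rho},&y\ge x,\end{cases}$$
where $C_0$ makes $V$ continuous. We claim that $V$ is convex and that
$$V'\le V,\qquad y(\omega-V')\le\rho\,(V+1-\omega). \tag{13}$$

The first relation is an equality for $y\le x$, and the second is an equality for $y\ge x$. When either one is an equality, the other is equivalent to $V\ge\phi$, and is an equality exactly when $V=\phi$. In particular, both one-sided derivatives of $V$ at $x$ equal $\phi(x)$.

The identity $\phi(x)=\phi'(x)$ gives $\omega(x+\rho)=\rho+\rho/(x+\rho)<1+\rho$. Hence
$$C_0x^{-\rho}=\frac{x}{x+\rho}-\frac{\omega x}{1+\rho}>0,$$
and $V$ is convex. It is tangent at $x$ to the concave function $\phi$, so $V\ge\phi$ everywhere. This proves (13). Convexity also gives $0<V'\le\omega$.

Put $U(y)=\omega(1+y)-V(y)$. Then $U$ is concave, $0\le U'\le1$, and $U(0)=\psi$.

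*Step 4: Summing over slots.* Charge a machine $1$ for each upload and $\omega D$ at each preemption. Let $y$ and $y'$ be the values of $\lambda D$ before and after the action in a slot. The preemption is independent of that action. So the expected charge plus the expected increase in $U(\lambda D)/\lambda$ equals $\psi+\Gamma$, where
$$\Gamma=\mathbf 1\{\text{upload}\}+V(y')-\omega+\frac{U(y')-U(y)}\lambda .$$
We bound $\Gamma$ for each action, using (13) and the concavity of $U$.

- For a fresh sample, $y'=y+\lambda$, and $\Gamma\ge V(y')-V'(y')\ge0$.
- For an upload, $y=y'e^{\lambda/\rho}$, and
$$U(y)-U(y')\le(e^{\lambda/\rho}-1)\,y'U'(y')\le\rho\,(e^{\lambda/\rho}-1)\big(V(y')+1-\omega\big).$$
Hence $\Gamma\ge-O(\lambda)(1+y')$.
- For a repeat, $\Gamma=V(y)-\omega\ge-\psi$.

The nominal backlog is at most the age of the instance, so $\mathbb Ey'\le1$. The final potential thus has mean $O(1/\lambda)=o(T)$. Let $Q$ be the expected number of repeats. Summing over slots and machines shows that the expected total charge is at least $\psi\,(nT-Q)-o(T)$.

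By (11), the left side of (4) is at least $\psi\,(nT-Q)-o(T)$, uniformly in $\boldsymbol\theta$ and the algorithm. For $Q=0$, Lemma 1 gives Theorem 1. In general the left side of (4) is also at least $Q$, and hence at least $nT\psi/(1+\psi)-o(T)$. This gives the interval in Theorem 2. Substituting $x=\sqrt{\rho/\omega}+O(\rho)$ in (6) gives (7). $\blacksquare$

***Proof of Theorem 3.*** *Upper bound.* Let $W_k$ attain the minimum in (8), and put $f_k=\sqrt{m_kd_k/d_{\rm eff}}\;e^{-W_k/d_k}$. These fractions sum to one. In each slot, upload with probability $u=\psi_0/2$, giving $f_kB$ nats to block $k$. Give block $k$ a total of $W_k$ nats of the last message.

The packets in upload slots have $1-\beta_k=(1+o(1))\,2f_kB/d_k$. By induction over slots, $\mathbb ED_k\le1/(u(1-\beta_k))$, which is $o(\ell)$. Therefore $1-\eta_k\le\delta_k+o(1)$, where
$$\delta_k=u+\frac{\lambda d_k\,e^{-2W_k/d_k}}{2uf_kB}=O(\sqrt\rho),\qquad \sum_km_k\delta_k=u+\frac{\psi_0^2}{4u}=\psi_0 .$$
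Thus $\sum_km_k/\eta_k\le1+\psi_0+O(\rho)+o(1)$, and Lemma 4 gives the upper bound.

*Lower bound.* Let $z=\rho/\lambda$. Using the numbers $P_k$ of its current instance, give each machine the potential
$$\Phi=\sum_k\frac{d_k}{2B}\ln\Big(1+\frac{P_k}z\Big).$$
By Lemma 2(a), $\mathbb EP_k$ is at most the expected age of the instance, which is at most $1/\lambda$. By concavity, at all times
$$\mathbb E\Phi\le(\rho/\lambda)\ln(1+1/\rho). \tag{14}$$

Charge the machine $1$ for each upload, and charge the instance's residual at each preemption. By Lemma 2(c), publishing $a$ nats lowers $\Phi$ by at most $a/B$ in expectation. So announcing the action lowers it by at most $(\ln2)/B$, and an upload lowers it by at most its charge.

Now consider a slot in which a sample is drawn, and let $P_k$ be the values just afterwards. By Lemma 2(b), the sample raised $\Phi$ by at least $\sum_kd_k/(2B(P_k+z))$. By Lemma 2(a) and (c), the expected charge for a preemption in this slot is at least $\lambda\sum_km_kP_ke^{-2r_k/d_k}$, where $r$ minimizes this sum subject to $r_k\ge0$ and $\sum_kr_k\le W$. Since $\lambda z=\rho$, the two quantities add up to at least
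$$\sum_k\Big[\frac{d_k}{2B(P_k+z)}+\lambda m_k(P_k+z)e^{-2r_k/d_k}\Big]-\rho\ \ge\ \sqrt{\frac{2\lambda}B}\sum_k\sqrt{m_kd_k}\,e^{-r_k/d_k}-\rho\ \ge\ \psi_0-\rho .$$
The first step is the arithmetic–geometric mean inequality, and the second is (8).

A preemption resets $\Phi$ to zero. By (14), this removes at most $\rho\ln(1+1/\rho)$ per slot in expectation, and the final potential has mean $o(T)$.

Let $nT\chi$ be the expected total charge. The expected number of samples is at least $nT(1-\chi)$. Summing over slots and machines gives
$$\chi\ge\psi_0(1-\chi)-\rho-\rho\ln(1+1/\rho)-o(1).$$
Since $\psi_0^2=O(\rho)$, we obtain $\chi\ge\psi_0-O(\rho\ln(1/\rho))-o(1)$. The left side of (4) is at least $nT\chi$, so Lemma 1 completes the proof. $\blacksquare$

***Proof of Corollary 1.*** Measure cost in units of $M/(c^2\epsilon)$. At the bid $\bar p$ there are no preemptions. An algorithm can simulate them with arbitrarily small $\rho$ and $W=0$, so by Theorem 1 the optimal cost tends to $\mathbb Ep$.

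At a lower bid, $\mathbb E[p\mid p\le b]\ge(\mathbb Ep-q\bar p)/(1-q)=\mathbb Ep-O(q)$. By Theorem 2, the limiting cost of any algorithm is at least
$$\big(\mathbb Ep-O(q)\big)\big(1+\psi(q\rho_0,\omega)\big)=\mathbb Ep\,\big(1+2\sqrt{\omega\rho_0q}-O(q)\big).$$
This exceeds $\mathbb Ep$ for all sufficiently small $q>0$. $\blacksquare$
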